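# Exact minimax variances for population-level summaries in Gaussian repeated measures regression with a rough mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study repeated measures regression with exchangeable Gaussian errors, a mean of Hölder order $0<s\le1$ in a $d$-dimensional covariate, and an unknown design density, bounded away from zero, of Hölder order $0\le g\le1$. We determine the exact local minimax variance of smooth population-level summaries for $(s,g)$ off the lines $ks=d/2$ and $ks+g=d/2$, $k=1,2,\ldots$. When $s<d/4$ the summary must satisfy a heat equation condition, which holds for every expectation of a bounded function of the responses. The classical plug-in variance is the answer for all smooth summaries exactly when $s>d/4$ and $s+g>d/2$. In general the answer is a step function of $(s,g)$. For a survival probability we compute it explicitly and find infinitely many steps.

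## 1. Introduction

This paper asks how much of the precision of a semiparametric estimator of a population-level summary survives when the regression function is rough.

The question comes from the Kenya hemoglobin example of Maity, Apanasovich and Carroll [7]. Children are grouped in families, hemoglobin depends on the mother's age through an unknown function, and the target is the proportion of children above a given level. We keep the nonparametric part of that model:

$$Y_{ij}=\theta(Z_{ij})+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m.\tag{1.1}$$

The clusters are independent and identically distributed, and $m\ge2$ is fixed. The vector $\widetilde Z=(Z_1,\ldots,Z_m)$ has an unknown density $f$ on $([0,1]^d)^m$. The error $\epsilon$ is independent of $\widetilde Z$ and Normal$(0,\Sigma)$, where $\Sigma$ has diagonal entries $\sigma^2$ and off-diagonal entries $\tau=\rho\sigma^2$. The parameter $\mathcal B=(\sigma^2,\tau)$ is unknown. There is no linear term and there are no missing or replicated responses. Writing $\theta(\widetilde Z)$ for the vector of means, the target is

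$$\kappa=E\,\mathcal F\{\widetilde Z,\theta(\widetilde Z),\mathcal B\}.\tag{1.2}$$

For smooth $\theta$, the limiting variance $\mathcal V_\kappa$ of a plug-in estimator is derived in [7], building on Lin and Carroll [6]. Efficiency without repeated measures is due to Maity, Ma and Carroll [8]. A proportion can also be estimated by its sample version, which needs no smoothness but has a larger variance. We find the best variance between these two situations. It is the information bound for an enlarged tangent space, which contains scores that no parametric submodel of (1.1) possesses.

That information bounds can be unattainable goes back to Ritov and Bickel [11]. The closest later work concerns rates of convergence. The threshold $s=d/4$ for an error variance is known; see Wang et al. [15], Robins et al. [12] and Shen et al. [14], and for rough designs Aronow and Lopatto [1] and Dobriban et al. [2]. Robins et al. [13] showed that bilinear functionals need two smoothness indices summing to at least $d/2$. Park and Kwon [10] obtain rates for covariances on a fixed dependency graph with unknown means. Our subject is the constant when the rate remains $n^{-1/2}$, and we know of no earlier determination of it in the rough range.

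Section 2 states the results and Section 3 applies them to a survival probability. Section 4 lists what remains open. The proofs are in the Appendix.

## 2. Information bounds with a rough mean

### 2.1. Model components and their scores

Distances are in the maximum norm. For $0<s\le1$ let

$$\|u\|_{C^s}=\sup|u|+\sup_{z\ne z'}\frac{|u(z)-u(z')|}{|z-z'|^s},$$

and let $\|u\|_{C^0}=\sup|u|$. Fix $0<s\le1$ and $0\le g\le1$. The class $\mathcal P_M$ consists of all $P=(\theta,f,\mathcal B)$ with

$$\|\theta\|_{C^s}\le M,\qquad \|f\|_{C^g}\le M,\qquad f\ge 1/M,\qquad M^{-1}I\le\Sigma\le MI.$$

We call $(s,g)$ *noncritical* if $ks\neq d/2$ and $ks+g\ne d/2$ for all integers $k\ge1$. The summary is assumed *smooth*: all derivatives of $\mathcal F(z,\mu,\mathcal B)$ in $(\mu,\mathcal B)$, including order zero, are jointly continuous wherever $\Sigma$ is positive definite.

Write $\partial_j=\partial/\partial\mu_j$ and

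$$\mathcal A_1=\tfrac12\sum_j\partial_j^2,\qquad \mathcal A_2=\sum_{j<l}\partial_j\partial_l.$$

The Normal$(\mu,\Sigma)$ density $\phi$ satisfies the heat equations $\partial\phi/\partial\mathcal B_\nu=\mathcal A_\nu\phi$, $\nu=1,2$. The failure of $\mathcal F$ to satisfy them is measured by

$$\mathcal K_\nu=\partial\mathcal F/\partial\mathcal B_\nu-\mathcal A_\nu\mathcal F,\qquad D_\nu(P)=E\,\mathcal K_\nu\{\widetilde Z,\theta(\widetilde Z),\mathcal B\}.$$

For a multi-index $\alpha$, define the Hermite polynomial $H_\alpha(x)=\exp(-\mathcal B^{\mathrm T}\mathcal A)x^\alpha$ and the higher-order score $\mathcal L_\alpha=\partial^\alpha\phi/\phi$. Both are evaluated at $\epsilon$ unless stated otherwise. With $e_j$ the unit vectors and $\Sigma^{-1}=(\sigma^{jl})$, Gaussian integration by parts gives

$$E(H_\alpha\mathcal L_{\alpha'})=\alpha!\,1(\alpha=\alpha'),\qquad E(\mathcal L_{ke_j}\mathcal L_{ke_l})=k!\,(\sigma^{jl})^k.\tag{2.1}$$

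With square integrable coefficients, put

$$\mathcal C_k=\Big\{\sum_{|\alpha|=k}a_\alpha(\widetilde Z)\mathcal L_\alpha\Big\},\qquad \mathcal S_k=\Big\{\sum_{j=1}^m a(Z_j)\mathcal L_{ke_j}\Big\}.$$

These spaces are closed. The $\mathcal C_k$ are mutually orthogonal and are unchanged if $H_\alpha$ replaces $\mathcal L_\alpha$.

Apart from the scores for $f$, the usual tangent space has components

$$\mathcal T_1^0=\mathcal S_1,\qquad \mathcal T_2^0=\operatorname{span}(\mathcal L_{\mathcal B}),\qquad \mathcal T_k^0=\{0\}\quad(k\ge3).$$

Here $\mathcal L_{\mathcal B}=(\frac12\sum_j\mathcal L_{2e_j},\ \sum_{j<l}\mathcal L_{e_j+e_l})$ is the score for $\mathcal B$.

### 2.2. The best variance for general summaries

Enlarge the tangent space by setting

$$\mathcal T_k=\begin{cases}\mathcal T_k^0,& ks>d/2,\\ \mathcal T_k^0+\mathcal S_k,& ks<d/2<ks+g,\\ \mathcal C_k,& ks+g<d/2.\end{cases}\tag{2.2}$$

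Let $\Pi_k$ be the orthogonal projection onto $\mathcal T_k$, and define

$$\varphi_k^\circ=\sum_{|\alpha|=k}\frac{\partial^\alpha\mathcal F}{\alpha!}H_\alpha,\qquad \varphi_k=\varphi_k^\circ+1(k=2)\,(D_1H_{2e_1}+D_2H_{e_1+e_2}),$$

$$\mathcal V_{s,g}(P)=\operatorname{var}(\mathcal F)+\sum_{k\ge1}E(\Pi_k\varphi_k)^2.\tag{2.3}$$

Only finitely many terms are nonzero. We need one condition, which is vacuous when $s>d/4$.

**Condition H.** If $2s<d/2$, then $\mathcal K_1\equiv0$. If $2s+g<d/2$, then $\mathcal K_2\equiv0$.

Let $\mathcal N_\eta(P_0)$ be the set of $P\in\mathcal P_M$ with $\sup|\theta-\theta_0|+\sup|f-f_0|+|\mathcal B-\mathcal B_0|\le\eta$, and let

$$R_n(\eta)=\inf_{\widehat\kappa}\sup_{P\in\mathcal N_\eta(P_0)}nE_P\{\widehat\kappa-\kappa(P)\}^2.$$

The *local minimax variance* at $P_0$ is the common value of $\lim_{\eta\downarrow0}\liminf_nR_n(\eta)$ and $\lim_{\eta\downarrow0}\limsup_nR_n(\eta)$, when they agree.

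**Theorem 2.1.** *In model (1.1), let the summary be smooth, let $(s,g)$ be noncritical, and let $P_0\in\mathcal P_{M_0}$ with $M_0<M$.*

*(a) Under Condition H, the local minimax variance at $P_0$ is $\mathcal V_{s,g}(P_0)$.*

*(b) It is infinite if $2s<d/2$ and $D_1(P_0)\ne0$, or if $2s+g<d/2$ and $D_2(P_0)\ne0$.*

*(c) Under Condition H and for $g>0$, there is one estimator, depending on $(s,g,M)$ but not on $P_0$, such that*

$$\limsup_n\sup_{P\in\mathcal P_M}\big[nE_P\{\widehat\kappa-\kappa(P)\}^2-\mathcal V_{s,g}(P)\big]\le0.$$

**Remark 2.1.** Let $f_j$ be the density of $Z_j$. By (2.1), the projection of $\varphi_k^\circ$ onto $\mathcal S_k$ is $\sum_ja_k(Z_j)\mathcal L_{ke_j}/k!$, where

$$\sum_{j,l}(\sigma^{jl})^kf_j(z)E\{a_k(Z_l)\mid Z_j=z\}=\sum_jf_j(z)E(\partial_j^k\mathcal F\mid Z_j=z).\tag{2.4}$$

Its variance is $\sum_jE\{a_k(Z_j)\partial_j^k\mathcal F\}/k!$. For $k=1$ this is the integral equation behind [7, Theorem 2.1], and $a_1$ is the function written there as $C_1+C_2$. Roughness brings in the same equation for the entrywise powers of $\Sigma^{-1}$.

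In (1.1) the scores for $\theta$ and $\mathcal B$ are orthogonal, and $E(\varphi_2\mathcal L_{\mathcal B})=E(\nabla_{\mathcal B}\mathcal F)$. Hence the variance $\mathcal V_\kappa$ of [7] is (2.3) with $\mathcal T_k^0$ in place of $\mathcal T_k$.

**Corollary 2.1.** *In the setting of Theorem 2.1, the local minimax variance equals $\mathcal V_\kappa$ for every smooth summary if and only if $s>d/4$ and $s+g>d/2$.*

**Remark 2.2.** The thresholds have a simple explanation. Between neighboring design points, $\theta$ can oscillate with amplitude $n^{-s/d}$. The oscillation resembles extra noise with $k$th cumulant of order $n^{-ks/d}$, which matters when $ks<d/2$. If $f$ oscillates along with $\theta$, the pair can imitate any joint cumulant of order $k$, at size $n^{-(ks+g)/d}$.

### 2.3. Summaries defined by the response

Suppose $\kappa=E\,\mathcal G(\widetilde Y)$, where $\widetilde Y=(Y_1,\ldots,Y_m)$ and $\mathcal G$ is bounded and measurable. Then $\mathcal F=\int\mathcal G\phi$.

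**Corollary 2.2.** *This summary is smooth and satisfies Condition H. For noncritical $(s,g)$,*

$$\mathcal V_\kappa\le\mathcal V_{s,g}\le\operatorname{var}\mathcal G(\widetilde Y).$$

*If $g<d/2$, then $\mathcal V_{s,g}$ increases to $\operatorname{var}\mathcal G(\widetilde Y)$ as $s\downarrow0$ through noncritical values.*

So for $g<d/2$, the whole advantage of the model over the sample average disappears in the limit.

## 3. Application

Take $m=2$ and $\kappa=\frac12\sum_j\operatorname{pr}(Y_j>c)$, so that $\mathcal F=\frac12\sum_j\Phi\{(\mu_j-c)/\sigma\}$ with $\Phi$ the standard normal distribution function. Suppose that $Z_1,Z_2$ are independent and identically distributed under $P_0$. Let $u_k$ and $v_k$ be the mean and variance of $\Phi^{(k)}[\{\theta_0(Z_1)-c\}/\sigma]$.

Then $\operatorname{var}\mathcal F=v_0/2$, and (2.1) and (2.4) give

$$2\,k!\,E(\Pi_k\varphi_k)^2=\begin{cases}v_k+(1+\rho^k)u_k^2,&\mathcal T_k=\mathcal C_k,\\ (1-\rho^2)^k\big[v_k+u_k^2/\{1+(-\rho)^k\}\big],&\mathcal T_k=\mathcal S_k,\ k\ne2,\\ (1-\rho^2)^2v_2+(1+\rho^2)u_2^2,&k=2,\ \mathcal T_2=\mathcal T_2^0+\mathcal S_2,\\ (1+\rho^2)u_2^2,&k=2,\ \mathcal T_2=\mathcal T_2^0.\end{cases}$$

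The last two lines use the fact that $\mathcal T_2^0$ consists of all centered permutation-invariant quadratic forms in $\epsilon$.

For example, let $d=1$, $\rho=0.4$ and $\theta_0\equiv c$, with a uniform design. Every odd $k\ge3$ contributes a positive step. The first values of $\mathcal V_{s,g}$ are as follows.

| Noncritical $s$ | $g=1$ | $g=0$ |
|---|---|---|
| $s>1/6$ | 0.1114 | 0.1114 |
| $1/10<s<1/6$ | 0.1198 | 0.1255 |
| $1/14<s<1/10$ | 0.1223 | 0.1315 |

The sample proportion has limiting variance $1/8+\arcsin(\rho)/(4\pi)=0.1577$.

## 4. Discussion

In model (1.1), the summaries of Section 2.3 remain root-$n$ estimable however small $s>0$ is. Their best variance nevertheless depends on the smoothness of both the mean and the design.

We have not treated the critical lines, Hölder orders above one, or adaptation to $(s,g)$. Nor does the theorem cover a point at which Condition H fails but the relevant $D_\nu$ vanish. The linear term, missing responses and non-Gaussian likelihoods allowed in [7] also remain to be studied.

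## Appendix A: Technical arguments

Throughout, $C$ denotes a constant that does not depend on $n$.

### A.1. A family of priors

We use random bumps on sparsely occupied cells, as in [13], and moment matching, as in [14, 15]. Treating many nuisance values as a random sample goes back to [5].

Consider a differential operator, acting on functions of $(\mu,\mathcal B)$, of the form

$$\mathsf D=\frac{v(z)}{f_0(z)}+\sum_ja_0(z_j)\partial_j+\dot{\mathcal B}^{\mathrm T}\nabla_{\mathcal B}+(\text{finitely many terms of types I and II}).$$

- A term of type I is $\sum_ja(z_j)\partial_j^k$, with $k\ge1$ and $ks<d/2$.
- A term of type II is $\{\prod_jb_j(z_j)/f_0(z)\}\partial^\alpha$, with $\alpha\ne0$ and $|\alpha|s+g<d/2$.

The functions $v,a_0,a,b_j$ are Lipschitz and $\int v=0$. At $P_0$, set

$$S=\mathsf D\phi/\phi,\qquad \dot\kappa=E(\mathsf D\mathcal F).$$

We construct priors, indexed by $|t|\le T$, whose mixtures have asymptotically no more information than a submodel with score $S$.

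Take $1/h$ an integer with $h^d\asymp n^{-1-\iota}$, and put $A=h^sn^{-\iota}$ and $\varrho=h^gn^{-\iota}$. Choose $\iota>0$ so small that $n^{1/2}A^k\to\infty$ for each term of type I and $n^{1/2}\varrho A^{|\alpha|}\to\infty$ for each term of type II.

For a node $x\in\{0,h,\ldots,1\}^d$, let $\lambda_x$ be the tensor-product hat function, so that $\sum_x\lambda_x=1$. Let $w_x(z)=\min\{1,(2-|z-x|/h)_+\}$. Choose a node $x'$ at distance $3h$ from $x$ and put $\lambda_x^*=\lambda_x-(\int\lambda_x/\int\lambda_{x'})\lambda_{x'}$. All these functions vanish beyond distance $4h$ from $x$, and

$$\int\lambda_x^*=0,\qquad \lambda_x^*w_x^k=\lambda_x\quad(k\ge1).\tag{A.1}$$

Let $\pi_k$ be the probability law on $[-1,1]$ with density proportional to $(1-\xi^2)^k$. By Rodrigues' formula, a multiple $\chi_k$ of the $k$th Legendre polynomial satisfies

$$\int u\chi_k\,d\pi_0=\int u^{(k)}d\pi_k\quad\text{for all smooth }u.\tag{A.2}$$

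Start from $(\theta_0,f_0,\mathcal B_0)+tn^{-1/2}(a_0,v,\dot{\mathcal B})$ and add an independent perturbation for each term.

*Type I.* Draw independent $\xi_x$ with $\pi_0$-densities $1+tn^{-1/2}A^{-k}a(x)\chi_k(\xi)$. Add $A\sum_x\xi_x\bar w_x$ to $\theta$, where $\bar w_x=w_x/(\sum_yw_y^k)^{1/k}$.

*Type II.* Let $J=\{j:\alpha_j>0\}$. For $j\in J$ and each node $x$, draw independent pairs $(\zeta_x^j,\xi_x^j)$ with density

$$1+u_0(\zeta+\bar\zeta)\chi_{\alpha_j}(\xi)$$

relative to the product of the uniform law on the complex unit circle and $\pi_0$. Here $u_0>0$ is a small constant. Add $A\sum_{j\in J}\sum_x\xi_x^jw_x$ to $\theta$. Add $\varrho\operatorname{Im}(e^{\mathrm i\omega}\Xi)$ to $f$, where

$$\Xi(z)=\prod_{j\in J}\Big\{\sum_xb_j(x)\zeta_x^j\lambda_x^*(z_j)\Big\}\prod_{j\notin J}b_j(z_j),\qquad \omega=\frac{t}{n^{1/2}\varrho A^{|\alpha|}u_0^{|J|}}=o(1).$$

By (A.1), $\int f=1$. The random perturbations of $\theta$ have size $O(A)$ and Lipschitz constant $O(A/h)$. Those of $f$ have size $O(\varrho)$ and Lipschitz constant $O(\varrho/h)$. Their respective Hölder norms are therefore $O(n^{-\iota})$. For large $n$, all the priors are supported on $\mathcal N_\eta(P_0)$.

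Write $E_t$ for the prior expectation. Call $z$ *separated* if $|z_j-z_l|>8h$ for all $j\ne l$. Fix $q$ larger than the order of $\mathsf D$ and a small $r_0>0$. For a smooth real function $\Psi(\mu,\mathcal B)$, let $[\Psi]_z$ be the supremum of the absolute values of its derivatives of orders $0,\ldots,q$ within distance $r_0$ of $(\theta_0(z),\mathcal B_0)$.

**Lemma A.1.** *Let $\Lambda(t)=E_t\prod_{i=1}^Nf(z^i)\Psi_i\{\theta(z^i),\mathcal B\}$. Uniformly in $N$, the points $z^i$ and $|t|\le T$,*

$$n^{1/2}|\Lambda'(t)|\le C^N\prod_i[\Psi_i]_{z^i}.\tag{A.3}$$

*For $N=1$, uniformly over separated $z$,*

$$n^{1/2}\Lambda'(t)=f_0(z)\,\mathsf D\Psi\{\theta_0(z),\mathcal B_0\}+o(1)[\Psi]_z.\tag{A.4}$$

*Proof.* We differentiate each occurrence of $t$ in turn. The deterministic shift obeys (A.3) and gives the first three terms of $\mathsf D$, since all perturbations tend to zero uniformly.

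For a term of type I, at most $CN$ nodes affect the product. Differentiate the density of $\xi_x$ and apply (A.2). The chain rule produces a factor $A^k$, which cancels $A^{-k}$, and this gives (A.3). For one separated cluster the contribution to $n^{1/2}\Lambda'$ is

$$f_0(z)\sum_j\sum_xa(x)\bar w_x(z_j)^k\,\partial_j^k\Psi+o(1)[\Psi]_z.$$

This is the required term because $\sum_x\bar w_x^k=1$.

For a term of type II, expand $\prod_if(z^i)$ into at most $C^N$ monomials in the $\zeta$'s and their inverses. Each depends on $\omega$ through a factor $e^{\mathrm iQ\omega}$ with $|Q|\le N$. Monomials with $Q=0$ have derivative zero.

If $Q\ne0$, the monomial carries at least one factor $\varrho$. Moreover, for every $j\in J$ the exponents of the $\zeta_x^j$ sum over $x$ to $Q$, so one of them is nonzero. Integrating that variable gives either zero or $u_0\chi_{\alpha_j}(\xi_x^j)$, and (A.2) then gives a factor $A^{\alpha_j}$. The monomial thus carries $\varrho A^{|\alpha|}$. Multiplying by $|Q|\,d\omega/dt$ proves (A.3).

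For one separated cluster, the same integration and (A.1) show that $E_t(\Xi\Psi)$ is real and equals

$$u_0^{|J|}A^{|\alpha|}\Big\{\prod_jb_j(z_j)\,\partial^\alpha\Psi+o(1)[\Psi]_z\Big\}.$$

Multiplying by $\varrho\cos(\omega)\,d\omega/dt$ gives the term in (A.4). ∎

### A.2. Proof of the lower bounds in Theorem 2.1

Let $I_n(t)$ be the Fisher information of the mixture law of the whole sample. We first show that

$$\sup_{|t|\le T}I_n(t)\le E(S^2)+o(1).\tag{A.5}$$

*Information in the design.* The $\zeta$'s are independent and uniform on the circle, so a rotation removes each $\omega$ from the law of $f$. The design is therefore a mixture whose mixing law is free of $t$, and $t$ enters only through $tn^{-1/2}v$. Mixing does not increase information. The design contributes at most

$$\int v^2/f_0+o(1)=E\{E(S\mid\widetilde Z)^2\}+o(1).$$

*Information in the responses.* Join two clusters if they contain points within $8h$ of each other. Different connected components involve disjoint sets of nodes, so the mixture density factors over components. Each factor is a $\Lambda(t)$ with $\Psi_i=\phi(\widetilde Y_i;\cdot)$. Given the design, the information is the sum of the conditional variances of the ratios $\Lambda'/\Lambda$.

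Let $\underline\phi_z$ be the infimum of $\phi$ over the neighborhood defining $[\phi]_z$. For small $r_0$, the ratio $[\phi]_z^2/\underline\phi_z$ has an integrable bound in the response that is free of $z$. For a component of $N$ clusters, $\Lambda\ge C^{-N}\prod_i\underline\phi_{z^i}$, and the integral of $\Lambda$ over the responses is at least $C^{-N}$. By (A.3) the component contributes at most $C^N/n$. By (A.4) and dominated convergence, a separated singleton contributes $n^{-1}\{\operatorname{var}(S\mid\widetilde Z=z)+o(1)\}$, uniformly in $z$ and $t$.

The expected number of nonseparated clusters is $O(nh^d)$. Since $f\le M$, counting spanning trees bounds the expected number of components of size $N\ge2$ by

$$\binom nN N^{N-2}(Ch^d)^{N-1}\le nC^N(nh^d)^{N-1}.$$

The components other than separated singletons therefore contribute at most $Ch^d+\sum_{N\ge2}C^N(nh^d)^{N-1}=o(1)$. The separated singletons contribute at most $E\operatorname{var}(S\mid\widetilde Z)+o(1)$. This proves (A.5).

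*The target.* Let $\bar\kappa(t)=E_t\kappa$. Apply Lemma A.1 with $\Psi=\mathcal F(z,\cdot)$ and integrate over $z$. This gives $n^{1/2}\bar\kappa'(t)\to\dot\kappa$ uniformly in $t$. Changing the variables at one node changes $\kappa$ by $O(h^d)$. By the Efron–Stein inequality, the prior variance of $\kappa$ is $O(h^d)=o(1/n)$.

We now use the van Trees inequality [3]. For a smooth density $\varpi$ on $[-T,T]$ vanishing at the endpoints, and any estimator, it states that

$$E\{\widehat\kappa-\bar\kappa(t)\}^2\ge\frac{(\int\bar\kappa'\varpi)^2}{\int I_n\varpi+\int(\varpi')^2/\varpi},$$

where $t$ is drawn from $\varpi$. Take $\varpi(t)=T^{-1}\cos^2\{\pi t/(2T)\}$. For every $\eta$ and $T$ we obtain

$$\liminf_nR_n(\eta)\ge\frac{\dot\kappa^2}{E(S^2)+\pi^2/T^2}.\tag{A.6}$$

*Part (a).* Put $\varphi=\mathcal F-\kappa+\sum_k\varphi_k$, summed over the $k$ with $\mathcal T_k\ne\{0\}$. By (2.1), $\dot\kappa=E(\varphi S)$ term by term. For the $\dot{\mathcal B}$ term this uses $E(\mathcal A_\nu\mathcal F)+D_\nu=E(\partial\mathcal F/\partial\mathcal B_\nu)$. For second-order terms of types I and II, the $D_\nu$ that could appear vanish by Condition H.

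The available scores $S$ are dense in the sum of the $\mathcal T_k$ and the centered square integrable functions of $\widetilde Z$. Let $T\to\infty$ in (A.6) and take the supremum over $S$. The result is the lower bound $\mathcal V_{s,g}(P_0)$.

*Part (b).* Take $\mathsf D=\partial/\partial\mathcal B_\nu-\mathcal A_\nu$, for which $S=0$ and $\dot\kappa=D_\nu\ne0$. If $2s<d/2$, then $-\mathcal A_1$ is of type I. If $2s+g<d/2$, then the coefficients of $-\mathcal A_2$ can be approximated in $L^2$ by those of sums of terms of type II. In either case the right side of (A.6) can be made arbitrarily large. ∎

### A.3. Construction of the estimator

We start from a Taylor expansion with Hermite corrections, in the spirit of [4]. We then subtract statistics with negligible mean that remove unnecessary variance. They use undersmoothed estimates from separate samples, as in [9]. Our covariance pilot uses two outside references, as does the contrast in [10].

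In this subsection and the next, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, $p\ge2$. Bounds are uniform over $\mathcal P_M$.

Fix $\varepsilon\in(0,1/3)$. Partition $[0,1]^d$ into cubes of side $h$, where now $h^d\asymp n^{-1+\iota}$. Take $\iota\in(0,1)$ so small that

$$h^{ks}=o(n^{-1/2})\ \text{ if }ks>d/2,\qquad h^{ks+g}=o(n^{-1/2})\ \text{ if }ks+g>d/2.\tag{A.7}$$

Set aside two auxiliary samples of $\lfloor\varepsilon n\rfloor$ clusters each. Let $\mathbb P_n$ denote the average over the remaining clusters.

*Batches.* From the first members of the first auxiliary sample, form $m+2$ disjoint batches in each cube. Each batch has $N=\lfloor\varepsilon nh^d/\{2M(m+2)\}\rfloor$ responses. By Chernoff's bound this is possible except with probability $o(1/n)$. On that event we use the estimate zero, at a cost of $o(1/n)$ in risk.

From now on we condition on cube memberships for which the batches exist. Their responses are then independent, with the law of $Y_1$ given that $Z_1$ is in the cube. Write $E_c$ for expectation given this event.

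*Local polynomials.* For each cube, define the Appell polynomials $U_a$ by

$$\sum_{a\ge0}U_a(y)\frac{u^a}{a!}=\frac{e^{uy}}{E_c\,e^{uY_1}},\qquad U_a(y)=\sum_{r=0}^a\binom ar\gamma_ry^{a-r}.$$

For $z$ in the cube, put $\beta_a(z)=EU_a\{\theta(z)+\epsilon_1\}$. The Gaussian factor cancels, so the generating function of the $\beta_a$ is $e^{u\theta(z)}/E_ce^{u\theta(Z_1)}$. This ratio has mean one on the cube and is unchanged by centering $\theta$ there. Consequently $\beta_0=1$ and

$$|\beta_a|\le Ch^{as},\qquad \int_{\text{cube}}\beta_af_1=0\qquad(a\ge1).$$

Let $c$ be Lipschitz and $\alpha\neq0$, and pick $j$ with $\alpha_j>0$. As $z_j$ ranges over a cube, $cf/f_1(z_j)$ varies by $O(h^g)$. Hence

$$\Big|\int cf\prod_j\beta_{\alpha_j}(z_j)\Big|\le Ch^{|\alpha|s+g}.\tag{A.8}$$

For $r\ge1$, $\gamma_r$ is a polynomial in the moments of $Y_1$ and is the mean of a fixed polynomial in $r$ independent responses. Average this polynomial over disjoint groups in batch $b$, and keep $\gamma_0=1$. Substitution gives unbiased polynomials $\widehat U_a^b$. They satisfy $(\widehat U_a^b)'=a\widehat U_{a-1}^b$, and their coefficient errors are $O(N^{-1/2})$ in every $L^p$. Define $\widehat\beta_a^b$ from $\widehat U_a^b$ as $\beta_a$ was defined from $U_a$, holding the batch fixed.

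*A moment bound.* Let $e(z)$ be a centered random function that is independent across cubes, and let $r(z)$ be deterministic. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give

$$\Big\|\int re\Big\|_p\le C_p\,h^{d/2}\Big(\int r^2\Big)^{1/2}\sup_z\|e(z)\|_p.\tag{A.9}$$

Note that $h^d/N\le C/(\varepsilon n)$.

Call $\alpha$ *mixed* if it has at least two nonzero entries. In $\int cf\prod_j\widehat\beta^j_{\alpha_j}(z_j)$, replace the factors by $\beta_{\alpha_j}$ one at a time, applying (A.9) conditionally on the other batches. For mixed $\alpha$, one of the other factors is always $o(1)$ in every $L^p$. Together with (A.8), this gives for $\alpha\ne0$

$$\Big\|\int cf\prod_j\widehat\beta_{\alpha_j}^j(z_j)\Big\|_p\le Ch^{|\alpha|s+g}+\begin{cases}o(n^{-1/2}),&\alpha\text{ mixed},\\ O(n^{-1/2}),&\text{otherwise}.\end{cases}\tag{A.10}$$

*Pilots.* A polynomial applied to $Y_j$ always belongs to the cube of $Z_j$. Define three pilot estimates.

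- $\bar\theta$ is the mean of batch $m+1$ in each cube, truncated to $[-M,M]$.
- $\bar\sigma^2$ is the average of $(Y-Y')^2/2$ over disjoint pairs in that batch and over all cubes.
- $\bar\tau$ is the average of $\widehat U_1^{m+1}(Y_1)\widehat U_1^{m+2}(Y_2)$ over the second auxiliary sample.

Given the batches, $\bar\tau$ has mean $\tau+\int f\widehat\beta_1^{m+1}(z_1)\widehat\beta_1^{m+2}(z_2)$. Put $\bar{\mathcal B}=(\bar\sigma^2,\bar\tau)$ and $\delta=\mathcal B-\bar{\mathcal B}$. Moment bounds for independent sums and (A.10) give, for every $p$,

$$\begin{gathered}\sup_z\|\bar\theta(z)-\theta(z)\|_p\le C(h^s+N^{-1/2}),\\ \|\delta_1\|_p\le C(h^{2s}+n^{-1/2}),\qquad \|\delta_2\|_p\le C(h^{2s+g}+n^{-1/2}).\end{gathered}\tag{A.11}$$

If the estimated covariance matrix has an eigenvalue outside $[1/(2M),2M]$, replace $\bar{\mathcal B}$ by $(1,0)$. This event has probability smaller than every power of $1/n$, so (A.11) still holds.

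Choose $K\ge2$ such that $2Ks>d/2$ and the $K$th powers of the bounds in (A.11) are $o(n^{-1/2})$. The initial estimator is

$$\widehat\kappa_0=\mathbb P_n\sum_{|\alpha|<2K}\frac{\partial^\alpha\mathcal F\{\widetilde Z,\bar\theta(\widetilde Z),\bar{\mathcal B}\}}{\alpha!}\,H_\alpha\{\widetilde Y-\bar\theta(\widetilde Z);\bar{\mathcal B}\},$$

where $H_\alpha(\cdot\,;\bar{\mathcal B})$ is computed with $\bar{\mathcal B}$ in place of $\mathcal B$.

**Lemma A.2.** *Under Condition H, up to an error that is $o(n^{-1/2})$ in $L^2$,*

$$\widehat\kappa_0-\kappa=\mathbb P_n\Big(\mathcal F-\kappa+\sum_{1\le k<2K}\varphi_k^\circ\Big)-\delta^{\mathrm T}D(P).$$

*Proof.* The summand tends in $L^2$ to $\mathcal F+\sum_k\varphi_k^\circ$. By independence given the auxiliary samples, it remains to compute its conditional mean.

Let $Q$ be the Taylor polynomial of degree $2K-1$ of $\mathcal F(z,\cdot,\bar{\mathcal B})$ at $\bar\theta(z)$. Given also $\widetilde Z=z$, the summand has mean $\exp(\delta^{\mathrm T}\mathcal A)Q(\mu)$, where $\mu=\theta(z)$. Taylor's theorem in $\mu$ and in $\mathcal B$ gives

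$$\begin{aligned}\mathcal F(z,\mu,\mathcal B)-e^{\delta^{\mathrm T}\mathcal A}Q(\mu)={}&\sum_{r=1}^{K-1}\frac{(\delta^{\mathrm T}\nabla_{\mathcal B})^r-(\delta^{\mathrm T}\mathcal A)^r}{r!}\mathcal F(z,\mu,\bar{\mathcal B})\\&+O\{|\delta|^K+|\mu-\bar\theta(z)|^{2K}\}.\end{aligned}$$

The operators commute, so each difference of powers factors through $\delta^{\mathrm T}(\nabla_{\mathcal B}-\mathcal A)$. The sum therefore equals $\delta^{\mathrm T}\mathcal K(z,\mu,\mathcal B)$ plus terms $O(|\delta||\delta_\nu|)$ for those $\nu$ with $\mathcal K_\nu\not\equiv0$. For such $\nu$, Condition H, (A.7) and (A.11) give $\|\delta_\nu\|_4=O(n^{-1/2})$. Integrating against $f$ completes the proof. ∎

*Corrections.* Fix $k$ with $ks+g>d/2$, and let $\psi=\sum_{|\alpha|=k}c_\alpha(\widetilde Z)H_\alpha$ have Lipschitz coefficients. Call $k$ *free* if $k\ge2$ and $ks>d/2$. Define $W_k=\mathbb P_n\sum_{|\alpha|=k}c_\alpha\widehat H_\alpha$, where

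$$\widehat H_\alpha=\begin{cases}e^{-\bar\tau\mathcal A_2}\prod_j\widehat U^j_{\alpha_j}(Y_j),&\alpha\text{ mixed},\\ \widehat U_k^1(Y_j),&\alpha=ke_j,\ k\text{ not free},\\ \mathrm{He}_k\{Y_j-\bar Y;(1+1/N)\bar\sigma^2\},&\alpha=ke_j,\ k\text{ free}.\end{cases}$$

Here $\mathcal A_2$ acts on the responses, $\mathrm{He}_k(x;v)=e^{-v\partial_x^2/2}x^k$, and $\bar Y$ is the mean of batch 1 in the cube of $Z_j$. Put

$$\bar c_k(z)=\sum_jf_j(z)E(c_{ke_j}\mid Z_j=z).$$

By (2.1), $\bar c_k=0$ exactly when $\psi\perp\mathcal S_k$. For $k=2$, let $\ell(P)=E(\psi\mathcal L_{\mathcal B})$, with its first entry replaced by zero if 2 is not free.

**Lemma A.3.** *We have $W_k=\mathbb P_n\psi+1(k=2)\,\delta^{\mathrm T}\ell(P)+r_k$, where*

$$n^{1/2}\|r_k\|_2\le1(k\text{ not free})\,C_*\Big(\varepsilon^{-1}\int\bar c_k^2\Big)^{1/2}+o(1),$$

*and $C_*$ does not depend on the coefficients $c_\alpha$.*

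*Proof.* In each case $\widehat H_\alpha-H_\alpha\to0$ in $L^2$. So we again need only the mean of $W_k$ given the auxiliary samples.

*Mixed terms.* Given $\widetilde Z=z$, the conditional mean of $\widehat H_\alpha$ is $e^{\delta_2\mathcal A_2+\sigma^2\mathcal A_1}\prod_j\widehat U_{\alpha_j}^j$, evaluated at $\theta(z)$. This is a fixed linear combination of the terms

$$\delta_2^r\prod_j\widehat\beta^j_{\alpha'_j}(z_j),\qquad|\alpha'|=k-2r.$$

After integration against $c_\alpha f$, the term $r=0$ is $o(n^{-1/2})$ by (A.7) and (A.10). For $k\ge3$ and $r\ge1$, (A.10) and (A.11) bound the $L^2$ norm by

$$C(h^{2s+g}+n^{-1/2})^r(h^{(k-2r)s}+n^{-1/2})=O(h^{ks+g})+o(n^{-1/2}).$$

For $k=2$, the terms $r=1$ add up to $\delta_2\sum_{j<l}Ec_{e_j+e_l}=\delta_2\ell_2(P)$.

*Unmixed terms, $k$ not free.* All coordinates use batch 1, so these terms have total conditional mean $\int\bar c_k\widehat\beta_k^1$. By (A.8), $\int\bar c_k\beta_k=o(n^{-1/2})$. Applying (A.9) to $\widehat\beta_k^1-\beta_k$ gives the stated bound.

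*Unmixed terms, $k$ free.* The total conditional mean is $\int\bar c_k\Gamma$, where

$$\Gamma(z)=\mathrm{He}_k\{\theta(z)-\bar Y;v\},\qquad v=(1+1/N)\bar\sigma^2-\sigma^2.$$

Condition on the pilots, which do not use batch 1. The variable $\theta(z)-\bar Y$ is the sum of a variable $X$ with $|X|\le Ch^s$ and an independent Normal$(0,\sigma^2/N)$ variable. Thus $\Gamma(z)$ has conditional mean $E\,\mathrm{He}_k\{X;-(1+1/N)\delta_1\}$.

For $k\ge3$ this mean is $O(h^{ks}+|\delta_1|^{k/2})$, which is negligible by (A.7) and (A.11). For $k=2$ it is $(1+1/N)\delta_1+O(h^{2s})$, which yields $\delta_1\ell_1(P)$ up to a negligible error.

Finally, since $k\ge2$, the mean value theorem bounds the conditional standard deviation of $\Gamma(z)$ by $CN^{-1/2}(h^s+N^{-1/2}+|v|^{1/2})$. By (A.9), the centered part of $\int\bar c_k\Gamma$ is $o(n^{-1/2})$ in $L^2$. ∎

### A.4. Proof of the upper bounds in Theorem 2.1

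For each $k<2K$ with $ks+g>d/2$, choose $\psi_k\in\mathcal C_k$ with Lipschitz coefficients and form $W_k$. For the other $k$ set $\psi_k=W_k=0$, and set $\ell=0$ if $2s+g<d/2$. Let

$$\widehat\kappa=\widehat\kappa_0-\sum_{k<2K}W_k.$$

By Lemmas A.2 and A.3, up to $o(n^{-1/2})$ in $L^2$,

$$\widehat\kappa-\kappa=\mathbb P_n\Big\{\mathcal F-\kappa+\sum_{k<2K}(\varphi_k^\circ-\psi_k)\Big\}-\delta^{\mathrm T}\{D(P)+\ell(P)\}-\sum_kr_k.$$

If $2s<d/2$, then $D_1$ and $\ell_1$ vanish identically. If $2s+g<d/2$, so do $D_2$ and $\ell_2$. Every $\delta_\nu$ that remains is $O(n^{-1/2})$ in $L^2$. Writing $V(P)$ for the variance of the expression in braces, we get

$$n^{1/2}\|\widehat\kappa-\kappa\|_2\le\Big\{\frac{V(P)}{1-2\varepsilon}\Big\}^{1/2}+C_\varepsilon\Big\{|D(P)+\ell(P)|+\sum_{k\text{ not free}}\Big(\int\bar c_k^2\Big)^{1/2}\Big\}+o(1).\tag{A.12}$$

The constant $C_\varepsilon$ does not depend on the coefficients. Apart from the $o(1)$ term, the right side is jointly continuous in the coefficients, for the $L^2$ norm, and in $P$, for the distance defining $\mathcal N_\eta$.

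Now evaluate it at $P_0$ with the ideal choice $\psi_k=\varphi_k^\circ-\Pi_k\varphi_k$, which is zero when $ks+g<d/2$.

- We have $V(P_0)=\mathcal V_{s,g}(P_0)$.
- If $k$ is not free, then $\mathcal S_k\subset\mathcal T_k$ and $\psi_k\perp\mathcal S_k$, so $\bar c_k=0$. For $k=2$ this uses $D_1=0$ and $H_{e_1+e_2}\perp\mathcal S_2$.
- Since $\mathcal T_2$ contains both entries of $\mathcal L_{\mathcal B}$, (2.1) gives $E(\psi_2\mathcal L_{\mathcal B})=-D$. Hence $D+\ell=0$.

Choose first $\varepsilon$ small, then Lipschitz coefficients close in $L^2$ to the ideal ones, and then $\eta$ small. By (A.12), $\lim_{\eta\downarrow0}\limsup_nR_n(\eta)\le\mathcal V_{s,g}(P_0)$. This proves (a). The argument applies to every center in $\mathcal P_M$.

For (c), note that $E(\Pi_k\varphi_k)^2=\sup_{S\in\mathcal T_k}\{2E(\varphi_kS)-E(S^2)\}$. In terms of the coefficients of the $\mathcal L_\alpha$, this supremum is over a subspace of $L^2(dz)$ that is free of $P$. Both forms are norm-continuous in $P$, and the quadratic form is uniformly positive definite. So $\mathcal V_{s,g}$ is continuous.

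For $g>0$, the class $\mathcal P_M$ is compact. Given $\varepsilon'>0$, cover it by finitely many sets $\mathcal N_{\eta_l/3}(P_l)$ such that, uniformly on $\mathcal N_{\eta_l}(P_l)$, some estimator has normalized risk at most $\mathcal V_{s,g}(P)+\varepsilon'+o(1)$.

Reserve $\lfloor n^{1/2}\rfloor$ clusters. From them compute histogram estimates of $\theta$ and $f$ on a fixed fine grid, and the residual moment estimate of $\mathcal B$. By Bernstein's inequality, the resulting triple is within $\min_l\eta_l/3$ of $P$ except with probability $o(1/n)$, uniformly in $P$.

Select an $l$ whose center is within $2\eta_l/3$ of this triple, or any $l$ if there is none. Apply the $l$th estimator to the other clusters and truncate it to the range of $\kappa$. Outside the exceptional event we have $P\in\mathcal N_{\eta_l}(P_l)$, so the normalized risk is at most $\mathcal V_{s,g}(P)+\varepsilon'+o(1)$ uniformly on $\mathcal P_M$. Letting $\varepsilon'$ decrease sufficiently slowly with $n$ proves (c). ∎

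### A.5. Proofs of Corollaries 2.1 and 2.2

If $s>d/4$ and $s+g>d/2$, then Condition H is vacuous and $\mathcal T_k=\mathcal T_k^0$ for all $k$. If $s<d/4$, part (b) applies to $\mathcal F=\sigma^2$.

If $s+g<d/2$, then $\mathcal T_1=\mathcal C_1$, which properly contains the closed space $\mathcal S_1$ because $m\ge2$. Choose continuous $c_j$ with $\sum_jc_j(\widetilde Z)\epsilon_j\notin\mathcal S_1$. Then $\mathcal F=\sum_jc_j(z)\mu_j$ satisfies Condition H and has $\mathcal V_{s,g}>\mathcal V_\kappa$. This proves Corollary 2.1.

For Corollary 2.2, differentiation under the integral shows that $\mathcal F$ is smooth, that $\mathcal K_1=\mathcal K_2=0$, and that $\partial^\alpha\mathcal F=E(\mathcal G\mathcal L_\alpha\mid\widetilde Z)$. By (2.1), $\varphi_k$ is the projection of $\mathcal G$ onto $\mathcal C_k$. Completeness of the Hermite polynomials gives

$$\operatorname{var}\mathcal G=\operatorname{var}\mathcal F+\sum_kE(\varphi_k^2).$$

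The inequalities follow from $\mathcal T_k^0\subset\mathcal T_k\subset\mathcal C_k$. As $s$ decreases each $\mathcal T_k$ grows, and for $g<d/2$ it eventually equals $\mathcal C_k$. Monotone convergence gives the limit. ∎
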